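# A Short Convergence Proof for a Projected Conjugate Gradient Method with Applications to Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Yan and Zhou rewrite the $l_1$-regularized least squares problem as an equation $F(z)=0$ and solve it by a projected conjugate gradient method (PCGM). Their main theorem, derived from Lipschitz continuity and monotonicity of $F$, is that $\liminf\|F(z_k)\|=0$. This paper gives a short, self-contained proof for every continuous monotone $F$ with a zero, every starting point and all admissible parameters. The proof rests on one observation: if the residuals stay away from zero, then both conjugate gradient coefficients tend to zero. We also show that monotonicity is a real hypothesis, although the original paper regards it as automatic. It holds when the sensing matrix satisfies $\|A\|\le\sqrt2$, which rescaling can always arrange. For unrestricted $A$ the theorem is false, and we give an instance on which PCGM cycles.

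**Key words:** *sparse reconstruction, monotone equations, projected conjugate gradient method, global convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30, 94A12*

## 1 Introduction

Compressed sensing seeks a sparse signal from measurements $b\approx Ax$, where $A\in R^{m\times n}$. A standard model is

$$\min_{x\in R^n}\ \tfrac12\|b-Ax\|^2+\mu\|x\|_1,\qquad \mu>0. \tag{1.1}$$

Figueiredo, Nowak and Wright [1] treated (1.1) as a bound-constrained quadratic program, and Xiao, Wang and Hu [10] passed from that program to a nonsmooth equation $F(z)=0$. In [11], Yu, Yan and Zhou solved this equation by PCGM, which combines a three-term Polak-Ribière-Polyak (PRP) direction with the hyperplane projection of Solodov and Svaiter [8]. Their Theorem 2.7 states that $\liminf\|F(z_k)\|=0$ whenever a solution exists.

The argument in [11] is the only proof for PCGM that we know. After the usual descent and projection inequalities, it has three further stages. It bounds the directions by explicit estimates involving a Lipschitz constant. It uses that bound to show that the line search terminates. Finally, it takes limits along two nested subsequences.

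General convergence results for projection methods have appeared since then. The framework of Ou and Li [6], in the form used by Jin, Wang and Deng [4], assumes sufficient descent and a bound $\|d_k\|\le C\|F(z_k)\|$ on the directions. Kimiaei, Shabani and Breuß [5] enforce such a bound by rescaling the directions. PCGM has no such safeguard, so these results leave the control of its directions to be done. Hamiss, Alshahrani and Syed [3] study a different direction without Lipschitz continuity, again by passing to subsequences of iterates and directions.

The purpose of this paper is to replace the three stages by one limit. If the theorem failed, the two coefficients in the direction would tend to zero, giving $d_k=-F(z_k)+o(1)$. The line search cannot keep rejecting arbitrarily short steps along such directions. This argument needs no Lipschitz constant, no separate lemma bounding the directions, no estimate of the steplength and no subsequence. Descent is used only to see that each line search ends.

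The ingredients have precedents. The projection inequality and the use of the last rejected step come from [8], and a weakening of monotonicity like (2.6) below is used in [9]. The tendency of PRP directions to revert to steepest descent after short steps was observed by Powell [7] and exploited by Gilbert and Nocedal [2]. Contracting recursions for $\|d_k\|$ occur in [11, 12]. Here the recursion is applied to $d_k+F(z_k)$, which controls the length and the orientation of $d_k$ at once.

One correction to the statement is necessary. Lemma 2.2 of [11], quoted there from [10], asserts that $F$ is monotone, with no restriction on $A$. In that generality both the lemma and Theorem 2.7 are false. We prove the theorem in every case where the lemma holds, and under a weaker hypothesis as well.

Section 2 describes the method and proves convergence. Section 3 gives the counterexample, which the proof does not use. Section 4 concludes.

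## 2 The Algorithm and Its Global Convergence

We first recall the reformulation. Norms are Euclidean for vectors and spectral for matrices. Write $x=u-v$ with $u,v\ge0$, let $\mathbf 1$ be the vector of ones, and put

$$z=\begin{bmatrix}u\\ v\end{bmatrix},\qquad H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad c=\mu\mathbf 1+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix}.$$

Then (1.1) becomes the convex program $\min\{\frac12z^THz+c^Tz: z\ge0\}$. Its optimality conditions are

$$F(z):=\min\{z,Hz+c\}=0, \tag{2.1}$$

with the minimum taken componentwise. This mapping is continuous. It has a zero because the coercive problem (1.1) has a minimizer.

The first lemma serves only to apply the convergence theorem to (2.1). It is a case of a known property of such residual mappings [13], and we include a proof.

**Lemma 2.1.** *If $\|A\|\le\sqrt2$, then the mapping (2.1) is monotone, that is, $(F(z)-F(z'))^T(z-z')\ge0$ for all $z,z'$.*

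*Proof.* Put $e=z-z'$ and $h=He$. The $i$th component of $F(z)-F(z')$ lies between $e_i$ and $h_i$. Its product with $e_i$ is therefore at least $\min\{e_i^2,e_ih_i\}\ge e_ih_i-\frac14h_i^2$. Summing gives the lower bound $e^T(H-\frac14H^2)e$. This is nonnegative, since $H$ is positive semidefinite and $\|H\|=2\|A\|^2\le4$. □

From now on, $F:R^N\to R^N$ is any continuous mapping. For iterates $z_k$, directions $d_k$ and steplengths $\lambda_k$, write

$$F_k=F(z_k),\qquad y_{k-1}=F_k-F_{k-1},\qquad s_k=\lambda_kd_k.$$

In this notation the direction of [11] is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}-\theta_ky_{k-1}\quad(k\ge1), \tag{2.2}$$

where

$$\beta_k=\frac{\lambda_{k-1}F_k^Ty_{k-1}}{\|F_{k-1}\|^2}-\frac{\|y_{k-1}\|^2F_k^Ts_{k-1}}{\|F_{k-1}\|^4},\qquad \theta_k=\frac{\|s_{k-1}\|^2F_k^Ty_{k-1}}{\|F_{k-1}\|^4}. \tag{2.3}$$

**Projected Conjugate Gradient Method (PCGM)**

**Data:** Choose $z_0\in R^N$, $\sigma_1,\sigma_2>0$ and $\rho\in(0,1)$. Repeat the following for $k=0,1,\dots$

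**Convergence test:** Stop if $F_k=0$. Otherwise form $d_k$ by (2.2).

**Line search update:** Let $\lambda_k$ be the first $\lambda$ among $\sigma_1,\sigma_1\rho,\sigma_1\rho^2,\dots$ for which

$$-F(z_k+\lambda d_k)^Td_k\ge\sigma_2\lambda\|F(z_k+\lambda d_k)\|\,\|d_k\|^2. \tag{2.4}$$

**Projection update:** With $t_k=z_k+s_k$, set

$$z_{k+1}=z_k-\delta_k\nu_k,\qquad\text{where}\quad \nu_k=\frac{F(t_k)}{\|F(t_k)\|},\quad \delta_k=-\nu_k^Ts_k. \tag{2.5}$$

If $F(t_k)=0$, the projection update is undefined, here as in [11]. The method is then understood to stop with the solution $t_k$.

The next lemma shows that the method is well defined.

**Lemma 2.2.** *If $F_k\ne0$, then (2.4) holds for all small $\lambda>0$.*

*Proof.* As $\lambda\downarrow0$, the two sides of (2.4) tend to $-F_k^Td_k$ and $0$, so it suffices to show that $F_k^Td_k<0$. This is clear for $k=0$. For $k\ge1$, put $a=(F_k^Ty_{k-1})s_{k-1}/\|F_{k-1}\|^2$. The second term of $\beta_k$ contributes a nonpositive multiple of $(F_k^Td_{k-1})^2$ to $F_k^Td_k$. Hence

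$$F_k^Td_k\le-\|F_k\|^2+F_k^Ta-\|a\|^2=-\tfrac34\|F_k\|^2-\|a-\tfrac12F_k\|^2<0.\qquad\square$$

Besides continuity, we assume only that

$$\text{there is a point }\bar z\text{ such that }F(z)^T(z-\bar z)\ge0\text{ for all }z. \tag{2.6}$$

If $F$ is monotone, any zero of $F$ is such a point. Under (2.6), the projection inequality of [8] shows that the steps tend to zero.

**Lemma 2.3.** *If (2.6) holds and PCGM does not stop, then $\|z_k-\bar z\|$ is nonincreasing, $z_{k+1}-z_k\to0$ and $s_k\to0$.*

*Proof.* By (2.4), $\delta_k\ge\sigma_2\|s_k\|^2$. By (2.6), $\nu_k^T(z_k-\bar z)=\delta_k+\nu_k^T(t_k-\bar z)\ge\delta_k$. Therefore

$$\|z_{k+1}-\bar z\|^2=\|z_k-\bar z\|^2-2\delta_k\nu_k^T(z_k-\bar z)+\delta_k^2\le\|z_k-\bar z\|^2-\delta_k^2.$$

Thus $\sum\delta_k^2<\infty$, so $\|z_{k+1}-z_k\|=\delta_k\to0$ and $s_k\to0$. □

We can now prove the global convergence theorem.

**Theorem 2.4.** *Let $F$ be continuous and satisfy (2.6). In particular, $F$ may be any continuous monotone mapping with a zero. For every $z_0$, all $\sigma_1,\sigma_2>0$ and every $\rho\in(0,1)$, PCGM either stops at a zero of $F$ or generates an infinite sequence with*

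$$\liminf_{k\to\infty}\|F_k\|=0.$$

*Proof.* Otherwise the sequence is infinite and $\|F_k\|\ge\varepsilon>0$ for all $k$. On bounded sets $F$ is bounded and uniformly continuous. So Lemma 2.3 shows that $\{F_k\}$ is bounded, $y_k\to0$ and $s_k\to0$. Since $\lambda_k\le\sigma_1$, every numerator in (2.3) tends to zero, and hence $\beta_k\to0$ and $\theta_k\to0$.

By (2.2), the vectors $e_k=d_k+F_k$ satisfy

$$e_k=\beta_ke_{k-1}-\beta_kF_{k-1}-\theta_ky_{k-1}.$$

Thus $\|e_k\|\le\frac12\|e_{k-1}\|+o(1)$ for large $k$, which forces $e_k\to0$. In other words,

$$d_k=-F_k+o(1). \tag{2.7}$$

It follows that $\lambda_k=\|s_k\|/\|d_k\|\to0$. So for large $k$ the steplength $\lambda_k/\rho$ was tried and rejected. With $w_k=z_k+s_k/\rho$, this means

$$-F(w_k)^Td_k<\frac{\sigma_2}{\rho}\|s_k\|\,\|F(w_k)\|\,\|d_k\|.$$

Uniform continuity gives $F(w_k)=F_k+o(1)$. By (2.7), the left side is $\|F_k\|^2+o(1)$ and the right side tends to zero. This contradicts $\|F_k\|\ge\varepsilon$. □

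As usual for projection methods [8], convergence of the iterates follows.

**Corollary 2.5.** *If $F$ is continuous and monotone and has a zero, then PCGM stops at a zero or converges to one. This applies to (2.1) whenever $\|A\|\le\sqrt2$.*

*Proof.* If the method does not stop, then by Theorem 2.4 the bounded sequence $\{z_k\}$ has a cluster point $z^*$ with $F(z^*)=0$. By Lemma 2.3 with $\bar z=z^*$, the distances $\|z_k-z^*\|$ are nonincreasing, so they tend to zero. The last assertion follows from Lemma 2.1. □

The norm condition holds for every matrix with orthonormal rows. For a general matrix, replace $(A,b,\mu)$ by $(\tau A,\tau b,\tau^2\mu)$, where $\tau>0$ and $\tau\|A\|\le\sqrt2$. This changes $F$ and the iterates, but not the minimizers of (1.1).

## 3 A Counterexample without Monotonicity

This section follows one run of PCGM in exact arithmetic. It shows that hypothesis (2.6) cannot be deleted from Theorem 2.4, even for the mapping (2.1).

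**Proposition 3.1.** *Let $F$ be given by (2.1) with*

$$A=\begin{bmatrix}3&10\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}10114\\-100000\end{bmatrix},\qquad\mu=30000.$$

*Then $F$ has a zero, but there are admissible parameters and a starting point for which PCGM gives $\|F_k\|=\sqrt{1522}$ for all $k\ge1$.*

*Proof.* At $z=(u_1,u_2,0,0)$ we have $Hz+c=(p,\ \mu+q,\ 2\mu-p,\ \mu-q)$, where

$$p=9(u_1-38)+30u_2,\qquad q=30(u_1-38)+101u_2.$$

Every point used below has $|u_1|\le400$ and $|u_2|\le10$. There $|p|,|q|\le15000$, so the last two components of $F$ vanish. The last two coordinates therefore remain zero, and we omit them:

$$F(u_1,u_2)=(\min\{u_1,p\},\ u_2).$$

Put $z^*=(38,0)$, $z^\pm=z^*\pm(1,1)$ and $g=(39,1)$, so that $z^+=g$. Then

$$F(z^*)=0,\qquad F(z^\pm)=\pm g,\qquad F(\alpha g)=\alpha g\quad(1\le\alpha\le10).$$

By the intermediate value theorem there is $\sigma_1\in(0.8,0.9)$ with $\sigma_1^4+\sigma_1^3-\sigma_1^2=\frac25$. Take

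$$\rho=\frac1{14\sigma_1},\qquad\sigma_2=10^{-3},\qquad z_0=\frac{g}{1-\sigma_1}.$$

We use one special case of (2.2). Suppose $d_{k-1}=-\gamma F_{k-1}$ and $F_k=rF_{k-1}$, and write $\lambda=\lambda_{k-1}$ and $\omega=(r-1)\gamma$. Then (2.3) gives $\beta_kd_{k-1}=-\lambda(\omega+\omega^2)F_k$ and $\theta_ky_{k-1}=\lambda^2\omega^2F_k$. Hence

$$d_k=-\bigl(1+\lambda\omega+\lambda(1+\lambda)\omega^2\bigr)F_k. \tag{3.1}$$

*The first step.* Here $d_0=-z_0$, and the first trial point is $g$. Test (2.4) reduces to $\sigma_2\sigma_1\|z_0\|\le1$, which holds. Since $F(g)$ is parallel to $s_0$, (2.5) gives $z_1=g=z^+$. Formula (3.1) with $\lambda=\sigma_1$ and $\omega=-\sigma_1$ gives

$$d_1=-(1-\sigma_1^2+\sigma_1^3+\sigma_1^4)F_1=-\tfrac75F_1.$$

*The later steps.* Suppose $z_k=z^\pm$ and $d_k=-\frac75F_k=\mp\frac75g$. Put $\eta=\frac75\sigma_1\in(1.12,1.26)$. The first trial point is $(1-\eta)g$ if $z_k=z^+$, and $(37+39\eta,\ \eta-1)$ if $z_k=z^-$. Both components of $F$ are negative at the former point and positive at the latter. In either case the left side of (2.4) is negative, and the step is rejected.

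The second trial steplength is $\sigma_1\rho=\frac1{14}$. It gives

$$s_k=\mp\tfrac1{10}g,\qquad t_k=z^*\pm(-2.9,\ 0.9),\qquad F(t_k)=\pm(0.9,\ 0.9).$$

It is accepted, because $\delta_k=2\sqrt2$ exceeds $\sigma_2\|s_k\|^2=0.01522$. Hence $z_{k+1}=z^\pm\mp(2,2)=z^\mp$ and $F_{k+1}=-F_k$. Formula (3.1) with $\lambda=\frac1{14}$ and $\omega=-\frac{14}5$ gives

$$d_{k+1}=-\bigl(1-\tfrac15+\tfrac35\bigr)F_{k+1}=-\tfrac75F_{k+1}.$$

By induction the iterates alternate between $z^+$ and $z^-$, and $\|F_k\|=\|g\|=\sqrt{1522}$ for $k\ge1$. □

The failure of monotonicity is visible on the cycle, where $(F(t_k)-F(z^*))^T(t_k-z^*)=-1.8$. Appending zero columns to $A$ gives the same run with $m\ll n$. The example uses parameters different from those in the experiments of [11], and it does not contradict those experiments.

## 4 Concluding Remark

For a continuous monotone equation with a solution, the convergence of PCGM has a simple explanation. The projection makes the steps tend to zero. Unless the residual becomes small, short steps turn the direction into the negative residual, and along that direction the line search would have accepted a longer step. The proof of Theorem 2.4 uses (2.3) only to obtain $\beta_k,\theta_k\to0$, so it also covers other descent directions of the form (2.2) whose coefficients vanish under the same conditions. In sparse reconstruction monotonicity has to be checked, and scaling the data so that $\|A\|\le\sqrt2$ guarantees it.

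## References

[1] M.A.T. Figueiredo, R.D. Nowak and S.J. Wright, Gradient projection for sparse reconstruction: Application to compressed sensing and other inverse problems, *IEEE Journal of Selected Topics in Signal Processing* 1 (2007) 586–598.

[2] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization* 2 (1992) 21–42.

[3] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

[4] J. Jin, H. Wang and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.

[5] M. Kimiaei, S. Shabani and M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375, 2026.

[6] Y. Ou and L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numerical Algorithms* 93 (2023) 1639–1660.

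[7] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Mathematical Programming* 12 (1977) 241–254.

[8] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, M. Fukushima and L. Qi (eds), Kluwer, 1998, pp. 355–369.

[9] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, *SIAM Journal on Control and Optimization* 37 (1999) 765–776.

[10] Y.H. Xiao, Q.Y. Wang and Q.J. Hu, Non-smooth equations based method for $l_1$-norm problems with applications to compressed sensing, *Nonlinear Analysis* 74 (2011) 3570–3577.

[11] G. Yu, J. Yan and Y. Zhou, A projected conjugate gradient method for sparse reconstruction with applications to compressed sensing, *Pacific Journal of Optimization* 10 (2014) 215–228.

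[12] L. Zhang, W. Zhou and D.H. Li, A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence, *IMA Journal of Numerical Analysis* 26 (2006) 629–640.

[13] Y.B. Zhao and D. Li, Monotonicity of fixed point and normal mappings associated with variational inequality and its application, *SIAM Journal on Optimization* 11 (2001) 962–973.
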